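\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{^{\top}}

\begin{document}

\begin{center}
{\LARGE When Does Opt-In Interoperability Unravel?\\[2pt]
A Sharp Threshold for Platform Duopoly\\[4pt] in Social Networks}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textsc{Abstract.}
A regulator can require platforms to offer interoperability, but users decide whether to switch it on. We add this decision to the symmetric linear-demand duopoly of Li, Sun, Song, and Wu (2026). A social link is interoperable when both endpoints opt in, and platforms observe these choices before setting personalized prices. Let $\beta$ be product substitutability, $\theta$ the quality of interoperability, and $q$ the spectral radius of network effects, and suppose that demand is stable under every adoption pattern. No pure equilibrium has an interoperable link, on any network, if and only if
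$\beta\ge\max\{1/2,\,(1-(1-\theta)q)/(2-q)\}$.
In particular, adoption always unravels when $\beta\ge(\sqrt5-1)/2$, and this constant is optimal. Between $1/2$ and the threshold there are networks on which everyone opts in and everyone is worse off. For $\theta=1$, unraveling is inefficient on every network: universal adoption uniquely maximizes profit and yields higher total welfare than no adoption.

\medskip
\noindent\textit{JEL Classifications:} D43; D85; L13; L15; L51

\noindent\textit{Keywords:} Interoperability; opt-in; unraveling; social networks; personalized pricing; spectral radius.
\end{quote}

\section{Introduction}

Article 7 of the European Union's Digital Markets Act obliges gatekeepers to open their messaging services to rivals. It places no obligation on users. Under Article 7(7), the users of both services remain free to decline the new functionality. Whether two friends can communicate across platforms is therefore decided by the two friends, and the interoperability that a mandate delivers is an equilibrium outcome.

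At first sight a user has no reason to decline, apart from privacy, since opting in lets her reach her contacts in more ways. The analysis of \citet{LSSW} suggests a reason. In their model, two platforms set personalized prices on a social network, and an exogenous parameter $\theta$ measures interoperability. Connections earn a consumer a discount when $\theta$ is below the substitutability parameter $\beta$, and they cost her a premium when $\theta$ is above it. A consumer who could keep her own links closed would give up some network value, but the platforms would go on competing for her influence. This paper asks who opts in when every consumer has that choice.

We let consumers decide before prices are set. A link is open, with quality $\theta$, if both of its endpoints opt in. The rest of the model is unchanged: platforms are symmetric, demand is linear, and the network and the consumers' valuations are arbitrary. We assume that demand is stable under every adoption pattern, and we study pure equilibria. As usual under mutual consent, it is an equilibrium for nobody to opt in. The question is whether anything else is, because otherwise a favorable default or a temporary campaign cannot sustain adoption.

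The answer involves one network statistic, the spectral radius $q$ of the matrix of network effects. Define
\begin{equation}\label{eq:threshold}
\beta^*(\theta,q)=\max\left\{\frac12,\ \frac{1-(1-\theta)q}{2-q}\right\}.
\end{equation}
If $\beta\ge\beta^*$, then whenever some link is open, some consumer strictly gains by opting out (Theorem \ref{thm:main}). No cluster or core of adopters can sustain itself, although opting in is free. If $\beta<\beta^*$, some network with the same spectral radius supports adoption. Stability bounds $q$ by $1-\beta$, and this gives a threshold that does not involve the network. Adoption always unravels when $\beta\ge(\sqrt5-1)/2\approx0.618$, and no smaller constant has this property.

The threshold can exceed the point at which consumers' common interest changes. When $\beta>1/2$, every consumer's favorite outcome is that all links stay closed. Yet for $1/2<\beta<\beta^*$, universal adoption is a strict equilibrium on every regular network of large degree with identical consumers. These consumers are trapped: each is better off in than out, and each would be better off if all were out.

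Although consumers welcome unraveling, it destroys surplus. For $\theta=1$ we show that, on every network, universal adoption is the unique profit-maximizing pattern and has strictly higher total welfare than no adoption (Theorem \ref{thm:welfare}). Platforms can therefore afford to pay consumers to opt in.

The main difficulty is that a consumer's decision changes prices throughout the network. Once some links are open and others closed, the matrices in the pricing problem no longer commute, so the problem cannot be solved one eigenvalue at a time. We show that consumption is still a sum of two Katz--Bonacich centralities, taken on two different networks. A maximum principle then identifies a consumer who wants to leave. She is the one whose interoperability surcharge is largest relative to her eigenvector centrality.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 solves the pricing stage and Section 5 the opt-in stage. Section 6 treats welfare, and Section 7 considers two changes to the consent rule. Proofs are in the Appendix.

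\section{Related Literature}

The paper draws on three literatures.

The first concerns pricing in networks. It builds on the centrality characterization of \citet{BCZ}, which \citet{CBO} and \citet{BQ} apply to monopoly and \citet{CZZ18,CZZ22} to oligopoly. The closest paper is \citet{LSSW}, from which we take the utility function and the pricing game. They derive prices on arbitrary networks for a common, exogenous $\theta$. They sign the welfare effects of $\theta$ on regular networks and, for consumers, to first order in the strength of network effects. Our Proposition \ref{prop:pricing} extends their price formula to link-specific interoperability, using the sum-and-difference method that they and \citet{CZZ18} employ.

The second concerns who provides compatibility. In \citet{KS} firms do. In \citet{FS} users buy converters, and in \citet{DW} they can multihome instead. \citet{BRT} study the interoperability incentives of ad-financed platforms. \citet{HTTZ} let interoperability vary across pairs of platforms. They find that full interoperability maximizes profit and total welfare, while consumers may prefer coalitions. We let it vary across pairs of consumers, who choose it themselves. Theorem \ref{thm:welfare}(i) is a counterpart of their profit result in this dimension.

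The third concerns consumers who act in anticipation of personalized prices. Consumers disclose information to sharpen competition in \citet{ALV}, opt in to targeted discounts in \citet{ABL}, and distort their social interactions to mislead a seller in \citet{LDH}. \citet{RZ} show that an externality working through firms' offers can lead too many consumers to share data, and our trap is similar in spirit. Those mechanisms are informational. Here platforms know everything, and opting out works by changing the degree to which they are substitutes. To our knowledge, the opt-in game on a consumer network has not been studied before.

\section{Model}

Platforms $A$ and $B$ serve consumers $1,\dots,n$. Network effects are described by a nonzero, symmetric, nonnegative matrix $W=(w_{ij})$ with zero diagonal and spectral radius $q$. In the notation of \citet{LSSW}, $W=\delta G$. Substitutability is $\beta\in[0,1)$, and the quality of the interoperability technology is $\theta\in(0,1]$. Inequalities between vectors or matrices are entrywise.

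A \emph{pattern} is a symmetric matrix $E=(e_{ij})$ with $0\le E\le\theta W$. Link $ij$ is \emph{open} if $e_{ij}>0$. Given a pattern, consumer $i$ has utility
\begin{align*}
U_i={}&(a_i-p_i^A)x_i^A+(a_i-p_i^B)x_i^B
-\tfrac12(x_i^A)^2-\tfrac12(x_i^B)^2-\beta x_i^Ax_i^B\\
&+\sum_j w_{ij}(x_i^Ax_j^A+x_i^Bx_j^B)
+\sum_j e_{ij}(x_i^Ax_j^B+x_i^Bx_j^A),
\end{align*}
where $x_i^k$ and $p_i^k$ are her quantity and price at platform $k$. Either platform serves her at marginal cost $c_i<a_i$, and platform $k$ earns $(p^k-c)\T x^k$. We write
\[
r=a-c,\qquad \mu=1+\beta,\qquad \nu=2-\beta.
\]
Consumers are \emph{identical} if all $r_i$ are equal.

\begin{assumption}[Stability under every pattern]\label{ass:stab}
$(1+\theta)q<1+\beta$ and $q<1-\beta$.
\end{assumption}

This is the stability condition of \citet{LSSW}, imposed both when all links are open and when all are closed. Following them, we work with the linear demand system given by consumers' first-order conditions, and we place no sign restriction on prices. Equilibrium quantities will be strictly positive under every pattern.

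The game has three stages. First, consumers simultaneously choose $s_i\in\{0,1\}$, where $s_i=1$ means opting in. This produces the pattern
\[
e_{ij}=\theta s_is_jw_{ij}.
\]
Second, platforms observe the pattern and simultaneously choose price vectors. Third, consumers choose quantities. An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies. It is \emph{strict} if every consumer strictly prefers her first-stage choice. The game of \citet{LSSW} is the subgame that follows universal adoption, $E=\theta W$.

\section{Equilibrium Pricing}

For a pattern $E$, define
\[
D=\mu I-(W+E),\qquad V=\nu I-(2W-E),\qquad u=D^{-1}r,\qquad v=V^{-1}r.
\]
Assumption \ref{ass:stab} implies $2q<\nu$. Hence $D$ and $V$ are positive definite, their inverses are nonnegative Neumann series, and $u$ and $v$ are strictly positive.

\begin{proposition}[Prices and quantities under any pattern]\label{prop:pricing}
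Under Assumption \ref{ass:stab}, the pricing game following any pattern $E$ has a unique equilibrium. Both platforms charge
\begin{equation}\label{eq:price}
p_i=c_i+\frac{1-\beta}{2-\beta}\,r_i+\frac1{2-\beta}\sum_j(e_{ij}-\beta w_{ij})v_j
\end{equation}
and sell
\begin{equation}\label{eq:quantity}
x(E)=\tfrac13(u+v).
\end{equation}
Consumer $i$ obtains surplus $CS_i(E)=\mu\,x_i(E)^2$.
\end{proposition}

In \eqref{eq:price}, the comparison between interoperability and substitutability is made link by link. Each closed link earns a discount, and each open link carries a premium if $\theta>\beta$. We call $(Ev)_i/(2-\beta)$ consumer $i$'s \emph{interoperability surcharge}.

Equation \eqref{eq:quantity} separates the two effects of opening a link. The vector $u$ is consumption under marginal-cost pricing. It is a centrality in the network $W+E$, so it rises when a link opens. The vector $v$ is a centrality in the network $2W-E$, so it falls. The second effect is due to competition. A common owner of the two platforms would charge $(a+c)/2$ and sell $u/2$, and opting in would then be weakly dominant.

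The two effects are mirror images. The substitution
\begin{equation}\label{eq:dual}
(\beta,E)\longmapsto(1-\beta,\,W-E)
\end{equation}
exchanges $D$ and $V$, and so leaves consumption unchanged. This explains why, in the tables of \citet{LSSW} for $\beta=0.5$, the quantities at $\theta=0.2$ and $\theta=0.8$ coincide.

\section{Voluntary Adoption}

Let $E^{-i}$ be the pattern obtained from $E$ by closing all of consumer $i$'s links, and recall the threshold $\beta^*$ from \eqref{eq:threshold}.

\begin{theorem}[The unraveling threshold]\label{thm:main}
Let $\beta$, $\theta$, and $q>0$ satisfy Assumption \ref{ass:stab}.
\begin{enumerate}
\item[(i)] Suppose $\beta\ge\beta^*(\theta,q)$. For every network with spectral radius $q$, every positive $r$, and every pattern $E\ne0$, some consumer $i$ with an open link has $CS_i(E^{-i})>CS_i(E)$. Hence no equilibrium has an open link.
\item[(ii)] Suppose $\beta<\beta^*(\theta,q)$. Then some network with spectral radius $q$ and identical consumers has an equilibrium with an open link.
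\end{enumerate}
\end{theorem}

Part (i) covers all patterns, including those that binary choices cannot produce. Its conclusion therefore also holds if consumers give consent contact by contact or choose intermediate degrees of interoperability. All that matters is that each consumer can close her own links. A privacy cost of opting in would only make exit more attractive.

For $\beta\ge1/2$, the theorem says that adoption requires
\[
\theta-\beta>(2\beta-1)\,\frac{1-q}{q}.
\]
With close substitutes, consumers can thus sustain interoperability only in the region where it makes them pay premia. A weak technology that would preserve their discounts is never adopted.

To see where the threshold comes from, suppose everyone has opted in on a regular network of large degree, with all $r_i=1$. A consumer who leaves has little effect on any one neighbor. Her $u_i$ falls by about $\theta q u_i/\mu$, and her $v_i$ rises by about $\theta qv_i/\nu$. Here $u_i=1/(\mu-(1+\theta)q)$ and $v_i=1/(\nu-(2-\theta)q)$, so the loss exceeds the gain when
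\begin{equation}\label{eq:stay}
2\beta-1<q(\theta+\beta-1).
\end{equation}
This is the inequality $\beta<(1-(1-\theta)q)/(2-q)$. The content of part (i) is that, for $\beta\ge1/2$, no irregular network, distribution of valuations, or set of adopters does better. The next result makes the calculation exact for networks without heavy links.

\begin{proposition}[Universal adoption on diffuse networks]\label{prop:diffuse}
Suppose Assumption \ref{ass:stab} and \eqref{eq:stay} hold. There is $\eta>0$, depending only on $(\beta,\theta,q)$, such that universal adoption is a strict equilibrium whenever $Wr=qr$ and $\sum_jw_{ij}^2\le\eta$ for all $i$. This includes every $d$-regular network with equal link weights, identical consumers, and $d\ge q^2/\eta$.
\end{proposition}

With close substitutes, adoption needs strong network effects, while stability needs weak ones. The two requirements become incompatible at the reciprocal of the golden ratio.

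\begin{corollary}[A threshold for all networks]\label{cor:golden}
Suppose Assumption \ref{ass:stab} holds. If $\beta\ge(\sqrt5-1)/2$, no equilibrium has an open link, whatever $W$, $r$, and $\theta$. For every smaller $\beta$ and $\theta=1$, universal adoption is a strict equilibrium on some network satisfying Assumption \ref{ass:stab}.
\end{corollary}

Above the threshold, the starting point does not matter either.

\begin{corollary}[Defaults do not last]\label{cor:default}
Suppose Assumption \ref{ass:stab} holds and $\beta\ge\beta^*(\theta,q)$. In each period, draw one consumer independently and uniformly, and let her switch her choice if and only if this strictly raises her surplus. From any initial profile, with probability one, all links are eventually closed and remain closed.
\end{corollary}

\section{Welfare and Distributional Effects}

Consumers with different positions and valuations face different prices, but they can agree about the best pattern.

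\begin{proposition}[Consumers' favorite pattern]\label{prop:consumers}
Suppose Assumption \ref{ass:stab} holds, and let $E$ be any pattern.
\begin{enumerate}
\item[(i)] If $\beta\ge1/2$, then $CS_i(E)\le CS_i(0)$ for all $i$. The inequality is strict if $\beta>1/2$ and $i$ has an open link.
\item[(ii)] If $\beta\le1/2$ and $\theta=1$, then $CS_i(E)\le CS_i(W)$ for all $i$. Hence universal adoption is an equilibrium.
\end{enumerate}
\end{proposition}

For $\theta=1$ there are thus three regimes. If $\beta\le1/2$, universal adoption is an equilibrium on every network and is best for every consumer. If $1/2<\beta<1/(2-q)$, it is an equilibrium on some networks, and it harms every consumer who has a link. If $\beta\ge1/(2-q)$, no adoption survives. In the middle regime, a consumer who leaves bears the loss of her cross-platform access, while part of the benefit of sharper competition goes to others.

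\begin{example}[An adoption trap]\label{ex:trap}
Let $\theta=1$, $\beta=0.55$, and $q=0.4$, with all $r_i=1$. Universal adoption is a strict equilibrium on every equally weighted regular network of degree at least five (see Appendix \ref{app:diffuse}). By \eqref{eq:quantity}, each consumer then buys about $0.762$ from each platform, against $0.803$ with all links closed. Her surplus is about $9.9$ percent lower.
\end{example}

Platforms rank the outcomes differently. Let $\Pi(E)$ be each platform's equilibrium profit, and let $TW(E)=\sum_iCS_i(E)+2\Pi(E)$.

\begin{theorem}[Unraveling is inefficient]\label{thm:welfare}
Suppose Assumption \ref{ass:stab} holds and $\theta=1$.
\begin{enumerate}
\item[(i)] $\Pi(W)>\Pi(E)$ for every pattern $E\ne W$.
\item[(ii)] $TW(W)>TW(0)$. Moreover, if $\beta\ge1/2$, then
\begin{equation}\label{eq:gap}
TW(W)-TW(0)\ \ge\ \frac{2(3-4\beta+2\beta^2)}{(1+\beta)^2(2-\beta)^3}\;r\T Wr.
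\end{equation}
\end{enumerate}
\end{theorem}

Both statements hold on every network and throughout the stable range. Part (ii) compares the two extreme patterns and does not assert that universal adoption maximizes total welfare among all patterns. When $\theta=1$ and $\beta\ge1/(2-q)$, the obstacle to interoperability is on the consumer side. Both platforms want it and it would raise total surplus, but no group of users will keep it switched on.

\section{Designing Consent}

The first change we consider is to let platforms pay for consent before they compete in prices.

\begin{corollary}[Buying adoption]\label{cor:bonus}
Suppose Assumption \ref{ass:stab} holds, $\theta=1$, and $\beta\ge1/2$. Let the platforms commit to share equally a lump-sum payment of $CS_i(0)-CS_i(W)$ to each consumer $i$ who opts in. Then universal adoption is an equilibrium. In it, every consumer is as well off as with closed links and no payments, and both platforms are strictly better off.
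\end{corollary}

The second change is to drop mutual consent. Under \emph{unilateral activation}, a link is open as soon as one endpoint opts in, as with a two-way converter, so that $e_{ij}=\theta\max\{s_i,s_j\}w_{ij}$. The symmetry \eqref{eq:dual} turns unraveling into its opposite.

\begin{corollary}[Unilateral activation]\label{cor:unilateral}
Suppose Assumption \ref{ass:stab} holds, $\theta=1$, and activation is unilateral. If $\beta\le(1-q)/(2-q)$, all links are open in every equilibrium. This is the case on every network if $\beta\le2-\sqrt3$.
\end{corollary}

Under mutual consent, consumers of well-differentiated services can fail to coordinate on the pattern that they and the platforms all prefer. In the range of Corollary \ref{cor:unilateral}, unilateral activation rules out this failure.

\appendix

\section{Proof for Equilibrium Pricing}

\subsection{Proof of Proposition \ref{prop:pricing}}

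Let $K=(1-\beta)I-(W-E)$. It is positive definite by Assumption \ref{ass:stab}, and $3K+D=2V$. Write $m^k=p^k-c$. Each $U_i$ is strictly concave in $i$'s own quantities. Adding and subtracting the consumers' first-order conditions gives
\[
D(x^A+x^B)=2r-m^A-m^B,\qquad K(x^A-x^B)=m^B-m^A.
\]
The derivative of $x^k$ in $m^k$ is $-S$, where $S=\frac12(D^{-1}+K^{-1})$ is positive definite. Each profit is therefore strictly concave in own prices, and equilibrium is characterized by $x^k=Sm^k$ for $k=A,B$.

Subtracting these two conditions gives $(S+K^{-1})(m^A-m^B)=0$, so $m^A=m^B=m$. The remaining condition is $D^{-1}(r-m)=Sm$. Multiplying by $2D$ turns it into $2r=(3K+D)K^{-1}m$, so $m=Kv$. Formula \eqref{eq:price} follows from $\nu K=(1-\beta)V+E-\beta W$. Since $K=(2V-D)/3$, we also have
\begin{equation}\label{eq:markup}
m=\tfrac13(2r-Dv),\qquad x=D^{-1}(r-m)=\tfrac13(u+v).
\end{equation}
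Finally, by her first-order conditions, consumer $i$'s utility equals $\frac12(x_i^A)^2+\frac12(x_i^B)^2+\beta x_i^Ax_i^B=\mu x_i^2$. \qed

\section{Proofs for Voluntary Adoption}

\subsection{The effect of one exit}

Fix a pattern $E$ and a consumer $i$. Let $g$ and $e$ be the $i$th columns of $W$ and $E$, and let $\iota$ be the $i$th unit vector. A subscript $-i$ deletes row and column $i$. Let $P$ and $Q$ be the inverses of $D_{-i}$ and $V_{-i}$, padded with a zero $i$th row and column. They are symmetric and nonnegative, and comparing Neumann series gives $P\le D^{-1}$. Primes refer to the pattern $E^{-i}$.

\begin{lemma}\label{lem:formula}
We have
\[
u_i-u_i'=\frac{e\T u+u_i\,e\T Pg}{\mu-g\T Pg},\qquad
v_i'-v_i=\frac{e\T v+2v_i\,e\T Qg}{\nu-4g\T Qg},
\]
and both denominators are positive.
\end{lemma}

\begin{proof}
Let $\Delta=\iota e\T+e\iota\T$. Then $D'=D+\Delta$ and $V'=V-\Delta$, so
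\[
D'(u-u')=(e\T u)\iota+u_ie,\qquad V'(v'-v)=(e\T v)\iota+v_ie.
\]
The $i$th columns of $D'$ and $V'$ are $\mu\iota-g$ and $\nu\iota-2g$. Hence
\[
D'(\iota+Pg)=(\mu-g\T Pg)\iota,\qquad V'(\iota+2Qg)=(\nu-4g\T Qg)\iota.
\]
The two scalars are Schur complements in positive definite matrices, so they are positive. Take inner products of the first pair of equations with $\iota+Pg$ and $\iota+2Qg$, respectively, and use $e_i=0$.
\end{proof}

We will use three identities, each of which follows by expanding:
\begin{gather}
\mu\bigl(\mu-(1+\theta)\lambda\bigr)-\nu\bigl(\nu-(2-\theta)\lambda\bigr)
=3\bigl[2\beta-1-\lambda(\theta+\beta-1)\bigr],\label{eq:id1}\\
\nu(1+\theta)-\mu(2-\theta)=3(\theta-\beta),\label{eq:id2}\\
\mu V-\nu D=3(E-\beta W).\label{eq:id3}
\end{gather}
Define
\[
R=\frac{\nu-(2-\theta)q}{\mu-(1+\theta)q}.
\]
By \eqref{eq:id1}, inequality \eqref{eq:stay} holds if and only if $R>\mu/\nu$.

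\subsection{Finding a consumer who leaves}

The next lemma is a statement about the vector $x=(u+v)/3$. Its hypotheses replace Assumption \ref{ass:stab}, so that it can also be applied after the substitution \eqref{eq:dual}. They make $D$ and $V$ positive definite for every pattern, which is all that Lemma \ref{lem:formula} requires.

\begin{lemma}\label{lem:exit}
Suppose $1/2\le\beta\le\theta\le1$, $2q<\nu$, and
\begin{equation}\label{eq:star}
2\beta-1\ge q(\theta+\beta-1).
\end{equation}
If $E\neq0$ is symmetric and $0\le E\le\theta W$, then $x_i(E^{-i})>x_i(E)$ for some $i$ with an open link.
\end{lemma}

\begin{proof}
By \eqref{eq:star} and \eqref{eq:id1}, $R\le\mu/\nu$.

\medskip\noindent\emph{Step 1: choice of the consumer.}
Joining Perron vectors of the components of $W$ gives a strictly positive $\varphi$ with $W\varphi\le q\varphi$. Therefore
\begin{equation}\label{eq:Dphi}
D\varphi\ge\bigl(\mu-(1+\theta)q\bigr)\varphi\ge0.
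\end{equation}
The vector $y=Ev$ is nonnegative and nonzero. Choose $i$ to maximize $y_i/\varphi_i$, and rescale $\varphi$ so that
\[
y\le\varphi,\qquad y_i=e\T v=\varphi_i>0.
\]
In particular $e\ne0$ and $g\ne0$. Let $F=W-E/\theta\ge0$, and let $f$ be its $i$th column, so that $g=f+e/\theta$.

\medskip\noindent\emph{Step 2: the denominators.}
Every eigenvalue $\lambda$ of $W_{-i}$ is at most $q$, and $\theta+\beta-1\ge0$. So the right side of \eqref{eq:id1} is nonnegative at each such $\lambda$. For any vector $\xi\ge0$ with $\xi_i=0$, viewed also as a vector on the remaining coordinates, it follows that
\begin{equation}\label{eq:PQ}
\begin{aligned}
\xi\T P\xi&\le\xi\T\bigl(\mu I-(1+\theta)W_{-i}\bigr)^{-1}\xi\\
&\le\frac\mu\nu\,\xi\T\bigl(\nu I-(2-\theta)W_{-i}\bigr)^{-1}\xi
\le\frac\mu\nu\,\xi\T Q\xi.
\end{aligned}
\end{equation}
The middle inequality is spectral. The outer two compare Neumann series, using $W+E\le(1+\theta)W$ and $2W-E\ge(2-\theta)W$. Since $g\T Qg>0$, taking $\xi=g$ yields
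\[
\mu-g\T Pg>\frac\mu\nu\,(\nu-4g\T Qg).
\]
By Lemma \ref{lem:formula}, we obtain $u_i-u_i'<v_i'-v_i$, as required, once we show that
\begin{equation}\label{eq:goal}
e\T u+u_i\,e\T Pg\le\frac\mu\nu\bigl(y_i+2v_i\,e\T Qg\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: comparing $u$ with $v$.}
Let $z=(\mu u-\nu v)/3$. By \eqref{eq:id3} and $Fv\ge v_if$,
\[
Dz=(E-\beta W)v=\Bigl(1-\frac\beta\theta\Bigr)y-\beta Fv
\le\Bigl(1-\frac\beta\theta\Bigr)\varphi-\beta v_if.
\]
Apply $D^{-1}\ge0$, and use \eqref{eq:Dphi} and $D^{-1}\ge P$. This gives
\begin{equation}\label{eq:z}
z\le\gamma\varphi-\beta v_iPf,\qquad
\gamma=\frac{\theta-\beta}{\theta\bigl(\mu-(1+\theta)q\bigr)}\ge0.
\end{equation}
In particular,
\begin{equation}\label{eq:ui}
\mu u_i=\nu v_i+3z_i\le\nu v_i+3\gamma\varphi_i.
\end{equation}
Identity \eqref{eq:id2} gives
\begin{equation}\label{eq:gamma}
\nu+3\gamma\theta q=\mu R,\qquad
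1+\frac{3\gamma\theta}{2-\theta}=\frac{1+\theta}{2-\theta}\,R.
\end{equation}

\medskip\noindent\emph{Step 4: the direct effect and the feedback through closed links.}
The rows $j\ne i$ of $D\varphi\ge0$ say that $D_{-i}$ maps the restriction of $\varphi$ to a vector that is at least $\varphi_i(g+e)\ge\varphi_ie/\theta$. Hence $\varphi_iPe\le\theta\varphi$, and so
\begin{equation}\label{eq:feedback}
e\T\varphi+\varphi_i\,e\T Pf\le(e+\theta f)\T\varphi=\theta(W\varphi)_i\le\theta q\,y_i.
\end{equation}
Using \eqref{eq:z} and \eqref{eq:ui},
\begin{align*}
\mu\bigl(e\T u+u_i\,e\T Pf\bigr)
&=\nu y_i+3e\T z+\mu u_i\,e\T Pf\\
&\le\nu y_i+3\gamma\bigl(e\T\varphi+\varphi_i\,e\T Pf\bigr)+(\nu-3\beta)\,v_i\,e\T Pf.
\end{align*}
The last term is nonpositive because $\nu-3\beta=2-4\beta\le0$. By \eqref{eq:feedback} and \eqref{eq:gamma}, the other two terms sum to at most $\mu Ry_i$. Thus
\begin{equation}\label{eq:part1}
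e\T u+u_i\,e\T Pf\le Ry_i\le\frac\mu\nu\,y_i.
\end{equation}

\medskip\noindent\emph{Step 5: the feedback through open links.}
Row $i$ of $Vv=r$ gives $\nu v_i\ge(2g-e)\T v\ge(2-\theta)\varphi_i/\theta$. With \eqref{eq:ui} and \eqref{eq:gamma},
\[
\mu u_i\le\nu v_i\Bigl(1+\frac{3\gamma\theta}{2-\theta}\Bigr)
=\frac{1+\theta}{2-\theta}\,R\,\nu v_i\le2\mu v_i.
\]
So $u_i\le2v_i$. Applying \eqref{eq:PQ} with $\xi=e$, and then $e/\theta\le g$, we get
\begin{equation}\label{eq:part2}
\frac{u_i}{\theta}\,e\T Pe\le\frac\mu\nu\,\frac{2v_i}{\theta}\,e\T Qe\le\frac\mu\nu\,2v_i\,e\T Qg.
\end{equation}
Since $g=f+e/\theta$, the sum of \eqref{eq:part1} and \eqref{eq:part2} is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:diffuse}}\label{app:diffuse}

Let $E=\theta W$ and fix $i$, so that $e=\theta g$. Since $Wr=qr$, both $u$ and $v$ are multiples of $r$, and $u=Rv$. The eigenvalues of $V_{-i}$ are at least $\nu-(2-\theta)q$, so
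\[
g\T Qg\le\sigma:=\frac{\eta}{\nu-(2-\theta)q}.
\]
If $4\sigma<\nu$, Lemma \ref{lem:formula} gives
\[
u_i-u_i'\ge\theta v_i\,\frac{qR}{\mu},\qquad
v_i'-v_i\le\theta v_i\,\frac{q+2\sigma}{\nu-4\sigma}.
\]
Exit is therefore strictly unprofitable if
\begin{equation}\label{eq:suff}
\frac{qR}{\mu}>\frac{q+2\sigma}{\nu-4\sigma}.
\end{equation}
By \eqref{eq:stay} we have $R>\mu/\nu$, so \eqref{eq:suff} holds for all small $\eta$. On a $d$-regular network with equal weights, $\sum_jw_{ij}^2=q^2/d$. \qed

\medskip
In Example \ref{ex:trap}, take $\eta=q^2/5$. Then $R=1.4$ and $\sigma=0.032/1.05$. The left side of \eqref{eq:suff} exceeds $0.36$, and the right side is below $0.35$.

\subsection{Proof of Theorem \ref{thm:main}}

The condition $\beta\ge\beta^*(\theta,q)$ is equivalent to $\beta\ge1/2$ together with \eqref{eq:star}.

(i) Assumption \ref{ass:stab} gives $2q<\nu$. If $\theta\ge\beta$, apply Lemma \ref{lem:exit}. If $\theta<\beta$, apply it with $\beta$ in place of $\theta$. This is allowed because $E\le\beta W$, and because \eqref{eq:star} then reads $2\beta-1\ge q(2\beta-1)$, which holds since $q<1$. In both cases $CS_i(E^{-i})>CS_i(E)$, since $CS_i=\mu x_i^2$ and $x_i>0$. A consumer with an open link has opted in, and opting out produces $E^{-i}$.

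(ii) If \eqref{eq:star} fails, use Proposition \ref{prop:diffuse}. Otherwise $\beta<1/2$. Take two disjoint links with weights $q$ and $\varepsilon<q$, and let all $r_i=1$. Let only the endpoints of the second link opt in. The other two consumers cannot change the pattern by deviating alone. By \eqref{eq:quantity}, an adopter who leaves lowers her consumption by
\[
\frac{\theta\varepsilon}{3}\Bigl(\frac1{\mu^2}-\frac1{\nu^2}\Bigr)+O(\varepsilon^2).
\]
This is positive for small $\varepsilon$ because $\mu<\nu$. \qed

\subsection{Proof of Corollary \ref{cor:golden}}

Since $q<1-\beta$, we have $\beta^*(\theta,q)\le1/(2-q)<1/(1+\beta)$. The last quantity is at most $\beta$ exactly when $\beta\ge(\sqrt5-1)/2$, and then Theorem \ref{thm:main}(i) applies.

For $\theta=1$, condition \eqref{eq:stay} reads $\beta<1/(2-q)$. If $\beta\le1/2$, it holds for every admissible $q>0$. If $1/2<\beta<(\sqrt5-1)/2$, it holds for $q$ slightly below $1-\beta$, and such $q$ satisfy Assumption \ref{ass:stab}. Apply Proposition \ref{prop:diffuse}. \qed

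\subsection{Proof of Corollary \ref{cor:default}}

By Theorem \ref{thm:main}(i), from any profile a sequence of at most $n$ strictly profitable exits leads to $E=0$. In each block of $n$ periods, the process thus reaches $E=0$ with probability at least $n^{-n}$, whatever the history. At $E=0$ no switch is strictly profitable, by Proposition \ref{prop:consumers}(i), which is proved independently below. \qed

\section{Proofs for Welfare Analysis}

A walk of length $k\ge0$ is a sequence $(i_0,\dots,i_k)$ with positive weight $\prod_{l=1}^kw_{i_{l-1}i_l}$. Given a pattern, let $\tau_l=e_{i_{l-1}i_l}/w_{i_{l-1}i_l}\in[0,1]$. We will bound functions of $(\tau_1,\dots,\tau_k)$ on the whole cube $[0,1]^k$, so the bounds also cover walks that repeat a link. A function that is affine in each coordinate attains its maximum on the cube at a vertex.

\subsection{Proof of Proposition \ref{prop:consumers}}

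(i) We use only $\nu\le\mu$ and $2q<\nu$. Expanding \eqref{eq:quantity} shows that $3x_i(E)$ is the sum, over walks starting at $i$, of the walk's weight times $r_{i_k}$ times
\[
h(\tau)=\frac{\prod_l(1+\tau_l)}{\mu^{k+1}}+\frac{\prod_l(2-\tau_l)}{\nu^{k+1}}.
\]
At a vertex with $j$ coordinates equal to one,
\[
h(0)-h(\tau)=(2^j-1)\Bigl(\frac{2^{k-j}}{\nu^{k+1}}-\frac1{\mu^{k+1}}\Bigr)\ge0.
\]
Hence $h\le h(0)$ on the cube, and $x_i(E)\le x_i(0)$. For a one-step walk along an open link, $h(0)-h(\tau)=\tau_1(\nu^{-2}-\mu^{-2})$, which is positive if $\beta>1/2$.

(ii) With $\theta=1$, Assumption \ref{ass:stab} gives $2q<\mu$. The argument for (i) therefore applies after the substitution \eqref{eq:dual} and gives $x(E)\le x(W)$. \qed

\subsection{Proof of Theorem \ref{thm:welfare}(i)}

By \eqref{eq:markup} and $Du=r$,
\[
9\Pi=(2r-Dv)\T(u+v)=2r\T u+r\T v-\mu\,v\T v+v\T(W+E)v.
\]
Expand each term over walks; all four series converge absolutely. A walk of length $k$ appears $k+1$ times in $v\T v$, and once for each of its steps in $v\T(W+E)v$. Put $t=\mu/\nu\in[1/2,2)$. The walk then contributes to $9\Pi$ its weight times $r_{i_0}r_{i_k}\nu^{-(k+1)}H(\tau)$, where
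\[
H(\tau)=\frac{2}{t^{k+1}}\prod_l(1+\tau_l)
+\bigl(1-(k+1)t\bigr)\prod_l(2-\tau_l)
+\sum_l(1+\tau_l)\prod_{l'\ne l}(2-\tau_{l'}).
\]
This function is affine in each coordinate. Let $X=(k+1)(2-t)$ and $Y=(2/t)^{k+1}$. At a vertex with $j$ coordinates equal to zero, $H$ takes the value
\[
H_j=2^{-j}Y+2^j\bigl(X-1-\tfrac32j\bigr).
\]
For $j\ge1$,
\[
H_0-H_j=(2^j-1)(2^{-j}Y-X+1)+\tfrac32j2^j
\ge(2^j-1)\bigl(2^{-j}Y-X+1+\tfrac32j\bigr).
\]
Since $\ln(2/t)\ge1-t/2$, we have $Y\ge\exp(X/2)$. Since $\exp(s)\ge2s$ for all real $s$,
\[
2^{-j}Y\ge\exp(X/2-j\ln2)\ge X-2j\ln2.
\]
As $2\ln2<3/2$, it follows that $H_0>H_j$. Every walk's contribution is therefore largest at $E=W$. If $E\ne W$, some one-step walk has $\tau_1<1$, and for it $H_0-H(\tau)=(1-\tau_1)(H_0-H_1)>0$. \qed

\subsection{Proof of Theorem \ref{thm:welfare}(ii)}

If $\beta\le1/2$, the strict inequality follows from part (i) and Proposition \ref{prop:consumers}(ii). The right side of \eqref{eq:gap} is positive, so it remains to prove \eqref{eq:gap} for $\beta\ge1/2$.

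Since $m=r-Dx$, we have $TW=2r\T x+x\T(\mu I-2D)x$. At $E=0$ and $E=W$, all matrices are functions of $W$. For $\lambda\le1-\beta$, put
\[
D_0=\mu-\lambda,\quad V_0=\nu-2\lambda,\quad D_1=\mu-2\lambda,\quad V_1=\nu-\lambda,\quad
\chi_j=\frac{1-\lambda}{D_jV_j}.
\]
These scalars are positive. Let $\Phi(\chi)=2\chi-D_1\chi^2$. Then $TW(W)-TW(0)=r\T\Gamma(W)r$, where
\[
\Gamma(\lambda)=2\lambda\chi_1^2+\Phi(\chi_1)-\Phi(\chi_0).
\]
Direct calculation gives $\Phi'(\chi_1)=2(1-\beta)/V_1$ and $\chi_0-\chi_1=(2\beta-1)\lambda\chi_1/(D_0V_0)$. Concavity gives $\Phi(\chi_0)-\Phi(\chi_1)\le\Phi'(\chi_1)(\chi_0-\chi_1)$. Hence $\Gamma(\lambda)\ge2\lambda\psi(\lambda)$, where
\[
\psi=\alpha\,\frac{\alpha-\omega}{V_1^2},\qquad
\alpha=\frac{1-\lambda}{D_1}=\frac12+\frac{1-\beta}{2D_1},\qquad
\omega=\frac{(1-\beta)(2\beta-1)}{D_0V_0}.
\]

We claim that $\psi$ is increasing on $\lambda\le1-\beta$. The function $\alpha$ is increasing and at least $1/2$. On this range $D_0\ge2\beta$ and $V_0\ge\beta$. Since
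\[
\beta^2-4(1-\beta)(2\beta-1)=(3\beta-2)^2\ge0,
\]
we get $0\le\omega\le1/8$, and thus $\alpha-\omega\ge3/8$. Also $V_1\le D_0$, and $2V_0-V_1=\nu-3\lambda\ge2\beta-1\ge0$. Therefore
\[
V_1\,\frac{d\omega}{d\lambda}=\omega\Bigl(\frac{V_1}{D_0}+\frac{2V_1}{V_0}\Bigr)\le\frac58,
\qquad
V_1^3\,\frac{d}{d\lambda}\,\frac{\alpha-\omega}{V_1^2}\ge-\frac58+2\cdot\frac38>0.
\]
So $\psi$ is a product of two positive increasing functions, which proves the claim.

It follows that $\Gamma(\lambda)\ge2\lambda\psi(\lambda)\ge2\lambda\psi(0)$ at every eigenvalue of $W$, whatever its sign. By the spectral theorem, $r\T\Gamma(W)r\ge2\psi(0)\,r\T Wr$. Finally, $\psi(0)=(3-4\beta+2\beta^2)/(\mu^2\nu^3)$. \qed

\section{Proofs for Designing Consent}

\subsection{Proof of Corollary \ref{cor:bonus}}

The payments are nonnegative by Proposition \ref{prop:consumers}(i), and they do not affect the later stages. If all others opt in, consumer $i$ obtains $CS_i(0)$ by opting in and $CS_i(W^{-i})\le CS_i(0)$ by opting out. Net of the payments, each platform gains $\frac12[TW(W)-TW(0)]$, which is positive by Theorem \ref{thm:welfare}(ii). \qed

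\subsection{Proof of Corollary \ref{cor:unilateral}}

Consider a profile whose pattern is $E\ne W$. Put $\tilde\beta=1-\beta$ and $\tilde E=W-E\ne0$. Then $1/(2-q)\le\tilde\beta\le1$, and Assumption \ref{ass:stab} gives $2q<2-\tilde\beta$. So Lemma \ref{lem:exit} applies to $(\tilde\beta,\tilde E)$ with $\theta=1$. By \eqref{eq:dual}, some consumer who has a closed link under $E$ strictly raises her consumption, and hence her surplus, by opening all her links. Under unilateral activation she has not opted in, and opting in opens exactly these links. The profile is therefore not an equilibrium.

Finally, $q<(1+\beta)/2$ implies $(1-q)/(2-q)>(1-\beta)/(3-\beta)$. The last quantity is at least $\beta$ exactly when $\beta\le2-\sqrt3$. \qed

\end{document}
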